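# OPTIMAL MERGING SCHEDULES FOR CONCAVE EXPECTATIONAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bayes error of a naive-Bayes model, and more generally $\mathbf E_Q[f(P/Q)]$ for non-negative concave $f$ with $f(0)=0$, can be approximated on product distributions by multiplying lists of likelihood ratios and merging entries. We determine how long the lists must be. Suppose that $n$ coordinates are combined along a binary tree, that node $v$ covers $k_v$ coordinates and keeps $m_v$ atoms, and that all nonzero marginals are at least $\tau=e^{-L}\le 1/2$. A factor $1+\varepsilon$ is attainable for all $f$ at once if $\sum_v(k_vL/m_v)^2\le c\varepsilon$. When $\tau\le(\varepsilon/n)^{40}$ and the alphabet may have $\Theta(L\sqrt{n/\varepsilon})$ letters, the same condition, with another constant, is necessary in the worst case. This holds for every tree and all randomized merging rules.

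In this regime, adding one coordinate at a time takes $\Theta(n^{3/2}L/\sqrt\varepsilon)$ atoms, and the best tree forms $\Theta(n^2L^2\log^2 n/\varepsilon)$ pairwise products. The upper bound proves a recent conjecture that a better merging schedule gives an approximation scheme nearly quadratic in $n$. For fixed $\varepsilon$ and i.i.d. coordinates from almost any fixed pair on $\ell$ letters, adding one coordinate at a time while serving all $f$ takes $n^{3/2-1/(2\ell-2)+o(1)}$ atoms. The lower bounds use no complexity assumption, and they concern merging algorithms only.

## 1 INTRODUCTION

Call $f\colon[0,\infty)\to[0,\infty)$ *admissible* if it is concave, vanishes at $0$, and is not identically zero. Put
$$F_f(P,Q):=\sum_{x:Q(x)>0}Q(x)\,f\big(P(x)/Q(x)\big).$$
The cap $f(r)=\min(r,1)$ gives the statistical similarity $S_{\rm stat}$. Other caps give the Bayes error under other priors, up to scaling.

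Anonymous (2027) gives a deterministic FPTAS for all these functionals on products over $[\ell]^n$. It stores the law of a partial likelihood ratio, multiplies in the next coordinate, and merges atoms of similar ratio. With $L=\log(1/\tau)$, where $\tau\le1/2$ bounds the nonzero marginals from below, it keeps $O(n^2L/\varepsilon)$ atoms and uses $\widetilde O(n^3\ell L/\varepsilon)$ operations. Section H.3 of that paper conjectures, for $S_{\rm stat}$, that a better schedule of merges lowers $n^3$ to $\widetilde O(n^2)$. It also asks for lower bounds. We find the best that any schedule can do.

### 1.1 THE SCHEDULES

A *merging schedule* combines the coordinates along a binary tree. Each internal node forms all pairs of atoms from its two children and compresses them by an arbitrary randomized map. The *width* is the largest number of atoms kept at an internal node, and the *work* is the total number of pairs formed. The schedule is *sequential* if it adds one coordinate at a time.

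Schedules are also classifiers. A sequential schedule of width $m$ is a one-pass machine with $m$ memory states and a clock. A general schedule is a tree of sensors with finite message alphabets. Accuracy for all admissible $f$ means that the final state supports a decision within a factor $1+\varepsilon$ of the Bayes error, whichever prior is announced after the data have been read.

### 1.2 OUR RESULTS

**A criterion for every tree (Theorems 3.1 and 4.1).** If node $v$ has $k_v$ leaves below it and keeps $m_v$ atoms, define the *load*
$$\Phi:=\sum_v\Big(\frac{k_vL}{m_v}\Big)^2. \tag{1.1}$$
Load at most $c\varepsilon$ suffices for a factor $1+\varepsilon$ on every instance and for every $f$. If $\tau\le(\varepsilon/n)^{40}$, one instance with $O(L\sqrt{n/\varepsilon})$ letters and one integrand, depending on the parameters, force load at most $C\varepsilon$ on every tree.

**Optimal width and work (Corollaries 3.3 and 4.5).** For such $\tau$ and unrestricted alphabets, the worst-case cost of serving all $f$ is as follows.

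| | Anonymous (2027) | Optimal |
|---|---|---|
| Sequential width | $O(n^2L/\varepsilon)$ | $\Theta(n^{3/2}L/\sqrt\varepsilon)$ |
| Work | $O(n^3\ell L/\varepsilon)$ | $\Theta(n^2L^2\log^2n/\varepsilon)$ |

The upper bounds hold for every $\tau\le1/2$. They give an FPTAS with $\widetilde O(n\ell+n^2L^2/\varepsilon)$ arithmetic operations, which proves the conjecture for the whole family.

**Individual functionals (Theorem 4.6).** Fix an admissible $f$ with $\sup_r f(r)/\sqrt r<\infty$. This includes $S_{\rm stat}$ and every named overlap in Table 1 of Anonymous (2027). On alphabets of size $O(\sqrt n\log n)$, a schedule tailored to $f$ still needs work $\Omega(n^2)$, even for a polynomial approximation factor.

**Fixed alphabets (Theorem 4.7).** For fixed $\varepsilon$ and i.i.d. coordinates from almost any fixed pair on $\ell$ letters, the sequential width needed to serve all $f$ is $n^{3/2-1/(2\ell-2)+o(1)}$. The exponents for $\ell=2,3,4,5$ are $1$, $5/4$, $4/3$ and $11/8$.

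### 1.3 TECHNIQUES AND RELATED WORK

The lower bound starts from an exact formula for the effect of a schedule on $\sum P^\alpha Q^{1-\alpha}$. The formula shows that any accurate schedule behaves like a procedure that rounds log-likelihood ratios with small total squared error. A single node need not make any error, because its children may lie on a common lattice. We show instead that error must occur along *every path* from the node to a leaf. Averaging over random paths makes these bounds add up over the tree.

Merging of likelihood ratios was developed for total variation by Feng et al. (2024) and adapted to $S_{\rm stat}$, with cubic dependence on $n$, by Bhattacharyya et al. (2025). Our upper bound combines two known ideas. One is divide and conquer with level-dependent accuracy, used for counting knapsack solutions by Gawrychowski et al. (2018). The other is that adaptive merging into $m$ classes loses $O(m^{-2})$. For the mutual information of one binary-input channel, that rate and its optimality appear in Tal (2017) and Kartowsky & Tal (2019).

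The closest lower bound we know is that of Yang et al. (2017), who show that squared error accumulates when Gaussian sums are computed over a rate-limited tree. We treat relative error in an exponentially small quantity, so the reduction to squared error must itself be proved. Testing with finite memory goes back to Cover (1969) and Hellman & Cover (1970); see the survey of Berg et al. (2023). Tay et al. (2008) study error exponents in trees of sensors. We know of no earlier tight bound on the number of states that preserves the Bayes error multiplicatively for all priors.

Our lower bounds do not apply to sampling algorithms, such as the linear-time algorithm of Anand et al. (2026) for total variation. The bounds on work also do not apply to fast convolution, which avoids forming all pairs.

**Outline.** Section 2 defines the model. Sections 3 and 4 prove the upper and lower bounds. The appendices discretize the hard instance and treat individual functionals and fixed alphabets.

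## 2 PRELIMINARIES

Logarithms are natural. Throughout, $n\ge2$, $0<\varepsilon\le1$, $0<\tau\le1/2$ and $L=\log(1/\tau)$. The letters $c,C$ denote positive constants that may change between lines and are absolute unless stated otherwise. An *experiment* is a pair of distributions on a common set. A *$\tau$-instance* is a pair of products on $[\ell]^n$ whose nonzero marginal probabilities are at least $\tau$.

**Definition 2.1 (Merging schedule).** A schedule consists of a rooted full binary tree whose leaves are the coordinates, in any order, and a channel (Markov kernel) at each node $v$. The channel outputs a state $S_v$ from a set of size $m_v$. At a leaf it reads the coordinate. At an internal node it reads the states of the children $v',v''$. Different channels use independent randomness.

Let $(P_v,Q_v)$ be the laws of $S_v$ under $P$ and $Q$. The schedule reports $\widetilde F_f:=F_f(P_{\rm root},Q_{\rm root})$. It is *$\varepsilon$-accurate for $f$* if $\widetilde F_f\le(1+\varepsilon)F_f(P,Q)$, and *$\varepsilon$-generic* if this holds for every admissible $f$. Its width is $\max m_v$ and its work is $\sum m_{v'}m_{v''}$, both over internal nodes. It is sequential if every internal node has a leaf child.

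The tree and the channels may depend arbitrarily on $P$, $Q$ and $\varepsilon$, and on $f$ when only one integrand is required. We write $u\preceq v$ if $u$ lies in the subtree rooted at $v$, and $k_v$ for the number of leaves of that subtree.

**Lemma 2.2 (Basic properties).** *Let $f$ be admissible.*

(a) *We have $f(r)\ge f(1)\min(r,1)$ and $f(1)>0$. The map $(a,b)\mapsto bf(a/b)$, taken to be $0$ at $b=0$, is homogeneous, superadditive, and non-decreasing in each argument. In particular, a channel never lowers $F_f$.*

(b) *On any finite set of ratios, $f$ agrees with a non-negative combination of caps $\min(r,\theta)$.*

(c) *If finite experiments $\mathcal A,\mathcal A'$ satisfy $F_g(\mathcal A')\le\lambda F_g(\mathcal A)$ for all admissible $g$, then $F_f(\mathcal A'\otimes\mathcal B)\le\lambda F_f(\mathcal A\otimes\mathcal B)$ for every finite experiment $\mathcal B$.*

*Proof.* The function $f$ is non-decreasing and $f(r)/r$ is non-increasing (Anonymous, 2027, Lemma 2.7). With Jensen's inequality this gives (a). For (b), interpolate linearly through $0$ and the given ratios, and continue with slope $0$. The drops in slope are the coefficients. For (c), let $R$ be the likelihood ratio of $\mathcal B$ under its second distribution. Then $F_f(\mathcal A\otimes\mathcal B)=F_g(\mathcal A)$ for $g(r)=\mathbf E f(rR)$, which is admissible or zero. □

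## 3 GENERIC UPPER BOUND

**Theorem 3.1 (Small load suffices).** *Fix a tree and budgets $m_v$ with $\Phi\le\varepsilon/3600$. Every $\tau$-instance has a deterministic $\varepsilon$-generic schedule on this tree with at most $m_v$ states at each node $v$.*

**Algorithmic idea.** A cap is affected only by the one merged class that straddles its corner. The damage is at most the mass of that class times the spread of its ratios, so we keep both small.

### 3.1 ALGORITHM AND PROOF

**Lemma 3.2 (One merge).** *Let $j,k$ be positive integers. Suppose all finite positive ratios of a finite experiment lie in $[\tau^k,\tau^{-k}]$. Its atoms can be merged into at most $21jkL$ classes so that this property persists and $F_f$ grows by a factor at most $1+j^{-2}$ for every admissible $f$.*

*Proof.* Atoms of ratio $0$ form one class and atoms of ratio $\infty$ form another. Sort the rest by ratio and split them into octaves $[2^t,2^{t+1})$.

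Consider an octave of $Q$-mass $\mu$. For each $i=1,\dots,j-1$, cut at ratio $2^t(1+i/j)$. Also cut on both sides of the first atom at which the cumulative $Q$-mass of the octave exceeds $i\mu/j$. This gives at most $3j$ classes. A class with more than one atom has $Q$-mass at most $\mu/j$, and its ratios differ by at most $2^t/j$. There are at most $4k\log_2(1/\tau)$ octaves, so the total is at most $14jk\log_2(1/\tau)\le21jkL$ classes. Merged ratios are averages of old ratios and stay in range.

The cap $\min(r,\theta)$ is affine on either side of $\theta$, and at most one class has ratios strictly on both sides. Merging that class adds at most $\mu2^t/j^2$. Since $\theta>2^t$, its octave contributed at least $\mu2^t$ before the merge. This proves the bound for caps, and Lemma 2.2(b) extends it to all $f$. □

*Proof of Theorem 3.1.* The load bound gives $m_v\ge60k_vL$. Working upward, apply Lemma 3.2 at $v$ with $j_v=\lfloor m_v/(21k_vL)\rfloor\ge m_v/(42k_vL)$. By induction, the finite positive ratios at $v$ lie in $[\tau^{k_v},\tau^{-k_v}]$. Lemma 2.2(c) gives
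$$\widetilde F_f\le F_f\prod_v(1+j_v^{-2})\le e^{42^2\Phi}F_f\le e^{\varepsilon/2}F_f\le(1+\varepsilon)F_f.\qquad\square$$

### 3.2 APPLICATIONS

For an internal node put $g_v=\sqrt{k_{v'}k_{v''}}$. For a tree $T$ put $\Gamma(T)=\sum_vg_v$.

**Corollary 3.3.** *Every $\tau$-instance has a sequential $\varepsilon$-generic schedule of width $O(n^{3/2}L/\sqrt\varepsilon)$. On every tree $T$ it has an $\varepsilon$-generic schedule of work $O(\Gamma(T)^2L^2/\varepsilon)$.*

*Given rational marginals, an evaluation oracle for an admissible $f$, and a rational $\varphi\in(0,f(1)]$, one can deterministically approximate $F_f$ within a factor $1+\varepsilon$ using $\widetilde O(n\ell+n^2L^2/\varepsilon)$ operations on rationals of polynomial bit-length and $O(nL/\sqrt\varepsilon)$ oracle calls.*

*Proof.* For the width, give all $2n-1$ nodes the budget $\lceil Cn^{3/2}L/\sqrt\varepsilon\rceil$.

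For the work, give each child $u$ of $v$ the budget $\lceil Ck_uL\sqrt{\Gamma/(\varepsilon g_v)}\rceil$, and give the root $\lceil CnL/\sqrt\varepsilon\rceil$. Then $\Phi\le3\varepsilon/C^2$, and the work is $O(\sum_vg_v\Gamma L^2/\varepsilon)=O(\Gamma^2L^2/\varepsilon)$.

A balanced tree has $\Gamma\le n\lceil\log_2n\rceil/2$, since $g_v\le k_v/2$. Each node sorts and scans its input list, which gives the operation count. Every mass is a sum of products of marginals and is stored exactly over the product of the input denominators. Finally, $f\ge\varphi\tau^n$ at each positive ratio at the root. Run the schedule with $\varepsilon/2$ and evaluate $f$ at those ratios to additive error $\varepsilon\varphi\tau^n/8$. □

When $L$ is large, the sequential schedule may be preferable. It uses $\widetilde O(n^{5/2}\ell L/\sqrt\varepsilon)$ operations.

## 4 GENERIC LOWER BOUND

**Theorem 4.1 (Small load is necessary).** *Let $\tau\le(\varepsilon/n)^{40}$. There are a $\tau$-instance $(p^{\otimes n},q^{\otimes n})$, with rational marginals on $O(L\sqrt{n/\varepsilon})$ letters, and an admissible $f_*$ depending on $n$ and $\tau$, such that every schedule that is $\varepsilon$-accurate for $f_*$ has $\Phi\le C\varepsilon$.*

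**Construction.** Put $\sigma^2=L/20\ge2\log(n/\varepsilon)>1$. In the *Gaussian instance*, each coordinate has law $N(\sigma^2/2,\sigma^2)$ under $P$ and $N(-\sigma^2/2,\sigma^2)$ under $Q$. A coordinate then equals its own log-likelihood ratio. Let
$$M(\alpha)=e^{-\alpha(1-\alpha)\sigma^2/2},\qquad f_*(r)=3\int_{1/3}^{2/3}\frac{r^\alpha}{M(\alpha)^n}\,d\alpha .$$
As a positive mixture of concave powers, $f_*$ is admissible. We first prove the bound for the Gaussian instance. Appendix A passes to a finite alphabet.

### 4.1 PROOF

**Setup.** For now let $p,q$ be any mutually absolutely continuous laws, and let $M(\alpha)=\int p^\alpha q^{1-\alpha}$. Write $\mathbf E_\alpha$ for expectation when the schedule is run on independent coordinates of law $p^\alpha q^{1-\alpha}/M(\alpha)$. In the Gaussian instance, $M$ is as above and this law is $N(\mu,\sigma^2)$ with $\mu=(\alpha-\frac12)\sigma^2$.

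Discard states of probability zero. Let $X_i$ be the log-likelihood ratio of coordinate $i$, and put
$$U_v=\sum_{i\text{ below }v}X_i,\qquad Y_v=\log\frac{P_v(S_v)}{Q_v(S_v)}.$$
Thus $Y_v$ takes at most $m_v$ values. The *rounding error* at $v$ is $\xi_v=X_i-Y_v$ at a leaf and $\xi_v=Y_{v'}+Y_{v''}-Y_v$ otherwise. Define
$$w_\alpha(\xi)=\alpha e^{(1-\alpha)\xi}+(1-\alpha)e^{-\alpha\xi}.$$

**Lemma 4.2 (Inflation identity).** *For every $\alpha\in(0,1)$, node $v$ and state $s$,*
$$\frac{P_v(s)^\alpha Q_v(s)^{1-\alpha}}{M(\alpha)^{k_v}}=\mathbf E_\alpha\Big[\mathbf 1[S_v=s]\prod_{u\preceq v}w_\alpha(\xi_u)\Big]=\mathbf E_\alpha\big[\mathbf 1[S_v=s]\,w_\alpha(U_v-Y_v)\big].$$
*If $\alpha\in[1/3,2/3]$ and $I(\alpha):=\widetilde F_{r^\alpha}/M(\alpha)^n$, then*
$$\sum_u\mathbf E_\alpha\xi_u^2\le27\,(I(\alpha)-1),\qquad \mathbf E_\alpha(U_v-Y_v)^2\le27\,(I(\alpha)-1). \tag{4.1}$$

*Proof.* Consider one channel $K$ with input laws $A,B$ and output laws $A',B'$. For input $z$ and output $s$, put $a=A(z)/A'(s)$ and $b=B(z)/B'(s)$. The rounding error is $\xi=\log(a/b)$, so
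$$a^\alpha b^{1-\alpha}w_\alpha(\xi)=\alpha a+(1-\alpha)b.$$
Both $\sum_zK(s|z)a$ and $\sum_zK(s|z)b$ equal $1$. Therefore
$$\sum_zA(z)^\alpha B(z)^{1-\alpha}K(s|z)\,w_\alpha(\xi)=A'(s)^\alpha B'(s)^{1-\alpha}, \tag{4.2}$$
with an integral in place of the sum for continuous inputs.

Apply (4.2) inductively, using the independence of disjoint subtrees, to get the first identity. Apply it once to the whole subtree of $v$, viewed as a single channel, to get the second.

We have $w_\alpha(0)=1$ and $w_\alpha'(0)=0$. For $\alpha\in[1/3,2/3]$,
$$w_\alpha''(\xi)=\alpha(1-\alpha)\big[(1-\alpha)e^{(1-\alpha)\xi}+\alpha e^{-\alpha\xi}\big]\ge\tfrac2{27},$$
because one of the exponentials is at least $1$. Hence $w_\alpha(\xi)\ge1+\xi^2/27$. Summing the identities over $s$ gives
$$I(\alpha)=\mathbf E_\alpha\prod_uw_\alpha(\xi_u)\ge\mathbf E_\alpha\prod_{u\preceq v}w_\alpha(\xi_u)=\mathbf E_\alpha w_\alpha(U_v-Y_v),$$
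and both parts of (4.1) follow. □

The proof also applies to channels with any number of inputs. The error $\xi$ is then the sum of the input log-ratios minus the output log-ratio.

**Paths.** Let $\pi=(u_0,u_1,\dots)$ be a downward path from $u_0=v$ to the leaf of coordinate $i$, and put $D_\pi=\sum_d\xi_{u_d}$. The definitions telescope to
$$D_\pi=X_i+Z_\pi-Y_v, \tag{4.3}$$
where $Z_\pi$ is the sum of $Y_u$ over the siblings $u$ of $u_1,u_2,\dots$. None of these siblings reads coordinate $i$.

Let $\operatorname{avg}_{\pi|v}$ denote the average over a path from $v$ that chooses each successive child by a fair coin.

**Lemma 4.3 (Path averaging).** *For all real values of the $\xi_u$, and for either $\psi(x)=x^2$ or $\psi(x)=\min(1,x^2)$,*
$$\sum_v\operatorname{avg}_{\pi|v}\psi(D_\pi)\le12\sum_u\psi(\xi_u).$$

*Proof.* Cauchy–Schwarz gives $D_\pi^2\le3\sum_d(3/2)^d\xi_{u_d}^2$. The same inequality holds for the truncated square, since it is immediate when some $|\xi_{u_d}|>1$. A node at depth $d$ below $v$ lies on the path with probability $2^{-d}$. Each node has at most one ancestor at each distance, so its total coefficient is at most $3\sum_{d\ge0}(3/4)^d=12$. □

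**Lemma 4.4 (Gaussian lower bound).** *If a schedule for the Gaussian instance has $\widetilde F_{f_*}\le1+\eta$ with $\eta\le3$, then $\sum_v(k_v\sigma^2/m_v)^2\le C\eta$.*

*Proof.* Draw $\alpha$ uniformly from $[1/3,2/3]$ and then run the schedule under $\mathbf E_\alpha$. The mean of $I(\alpha)$ is $\widetilde F_{f_*}$, so (4.1) gives
$$\sum_u\mathbf E\xi_u^2\le27\eta,\qquad\mathbf E(U_v-Y_v)^2\le81.$$

Fix $v$, a path $\pi$ from $v$ to coordinate $i$, and $\delta>0$. By Markov's inequality, the event
$$\mathcal G=\{|U_v-Y_v|\le20,\ |X_i-\mu|\le20\sigma\}$$
fails with probability at most $82/400<1/4$. Put $V=U_v-X_i+\mu$. If $\mathcal G$ holds, $|D_\pi|<\delta$ and $Y_v=y$, then
$$|V-y|\le40\sigma\qquad\text{and}\qquad|X_i+Z_\pi-y|<\delta. \tag{4.4}$$

We bound the probability of (4.4) for fixed $y$. The variable $V$ is $k_v\mu$ plus a centered, possibly degenerate Gaussian independent of $\alpha$. Also, $k_v\mu$ is uniform on an interval of length $k_v\sigma^2/3$. Thus $V$ has density at most $3/(k_v\sigma^2)$, and the first event in (4.4) has probability at most $240/(k_v\sigma)$.

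Given $(\alpha,V,Z_\pi)$, the variable $X_i$ still has law $N(\mu,\sigma^2)$. The second event therefore has conditional probability at most $\delta/\sigma$. Summing over the values of $Y_v$ gives
$$\Pr[|D_\pi|<\delta]\le\frac14+\frac{240\,m_v\delta}{k_v\sigma^2}.$$
For $\delta_v=k_v\sigma^2/(960m_v)$, it follows that $\mathbf ED_\pi^2\ge\delta_v^2/2$ on every path from $v$. Lemma 4.3 now gives $\sum_v\delta_v^2/2\le12\cdot27\eta$. □

*Proof of Theorem 4.1.* Use the instance of Lemma A.1. It has $F_{f_*}\le e^{3\varepsilon/8}$. By the same lemma, an $\varepsilon$-accurate schedule for it yields a Gaussian schedule with the same $m_v$ and with $\widetilde F_{f_*}\le e^{\varepsilon/2}(1+\varepsilon)\le1+3\varepsilon$. Apply Lemma 4.4 with $\sigma^2=L/20$. □

### 4.2 APPLICATIONS

**Corollary 4.5 (Optimal width and work).** *Let $\tau\le(\varepsilon/n)^{40}$. In the worst case over $\tau$-instances with unrestricted alphabet, $\varepsilon$-generic schedules have the following optimal costs.*

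(a) *The sequential width is $\Theta(n^{3/2}L/\sqrt\varepsilon)$.*

(b) *The work on a given tree $T$ is $\Theta(\Gamma(T)^2L^2/\varepsilon)$.*

(c) *If the tree may be chosen after seeing the instance, the work is $\Theta(n^2L^2\log^2n/\varepsilon)$.*

*Proof.* Corollary 3.3 gives the upper bounds. For the lower bounds use Theorem 4.1, whose instance does not depend on the tree.

(a) The internal nodes have $k_v=2,\dots,n$, so width $m$ gives $\Phi\ge cn^3L^2/m^2$.

(b) The two children of $v$ contribute at least $2L^2g_v^2/(m_{v'}m_{v''})$ to $\Phi$. If the work is $W$, Cauchy–Schwarz gives
$$\Gamma(T)^2\le W\sum_v\frac{g_v^2}{m_{v'}m_{v''}}\le\frac{W\Phi}{2L^2}\le\frac{CW\varepsilon}{L^2}.$$

(c) Since $\log(1+x)\le\sqrt x$, for $a,b>0$ we have
$$(a+b)\log(a+b)-a\log a-b\log b=a\log\big(1+\tfrac ba\big)+b\log\big(1+\tfrac ab\big)\le2\sqrt{ab}.$$
Take $a=k_{v'}$ and $b=k_{v''}$ and sum over internal nodes. The left side telescopes, so every tree has $\Gamma(T)\ge\frac12n\log n$. □

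The hard instance has only $O(n^{3/2}L/\sqrt\varepsilon)$ table entries, so the bound in (c) exceeds the cost of reading it.

The next two theorems are proved in Appendices B and C.

**Theorem 4.6 (Individual functionals).** *Fix $a>0$ and an admissible $f$ with $\sup_{r>0}f(r)/\sqrt r<\infty$. For all large $n$ there is an $n^{-40}$-instance on $O(\sqrt n\log n)$ letters on which every schedule with $\widetilde F_f\le n^aF_f$ has work $\Omega(n^2)$.*

**Theorem 4.7 (Fixed alphabets).** *Fix $\ell\ge2$ and $\varepsilon\in(0,1]$. For Lebesgue-almost every pair $p,q$ of distributions on $[\ell]$, the least width of a sequential $\varepsilon$-generic schedule for $(p^{\otimes n},q^{\otimes n})$ is $n^{3/2-1/(2\ell-2)+o(1)}$.*

## 5 CONCLUSION

For large alphabets and $\tau\le(\varepsilon/n)^{40}$, the load (1.1) determines the worst-case accuracy of merging on every tree, up to a constant. A balanced tree attains the conjectured near-quadratic cost, and no schedule serving all $f$ removes even its factor $\log^2n$. An algorithm subquadratic on these inputs must do something other than form and merge pairs, already for $S_{\rm stat}$. We have not determined the optimal work for a fixed alphabet, or its exact dependence on $\varepsilon$ and $\tau$ for a single functional.

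## AI USE STATEMENT

The results and text of this paper were produced by an AI system (Claude).

## REPRODUCIBILITY STATEMENT

There are no experiments. Apart from elementary facts, the proofs use Hoeffding's lemma and inequality, the Berry–Esseen theorem, Stirling's formula, and Dirichlet's theorem on simultaneous approximation.

## A DISCRETIZING THE GAUSSIAN INSTANCE

**Lemma A.1.** *Let $\tau\le(\varepsilon/n)^{40}$, and let $\sigma$ and $M$ be those of the Gaussian instance. There is an i.i.d. $\tau$-instance with rational marginals on $O(L\sqrt{n/\varepsilon})$ letters such that:*

(a) *$F_{r^\alpha}\le e^{3\varepsilon/8}M(\alpha)^n$ for all $\alpha\in(0,1)$.*

(b) *Every schedule for it yields a Gaussian schedule with the same tree and state sets in which, for every admissible $f$, the value $\widetilde F_f$ is larger by a factor at most $e^{\varepsilon/8}$.*

*Proof.* Put $\gamma=\sqrt{\varepsilon/n}$, and let $B$ be the least multiple of $\gamma$ that is at least $3\sigma^2$. Divide $[-B,B)$ into cells of length $\gamma$. Map a Gaussian coordinate to its cell, or to an extra letter $\bot$ if it lies in no cell. There are $O(\sigma^2/\gamma)$ letters.

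Every letter contains an interval of length $\gamma\ge e^{-\sigma^2}$ within distance $5.5\sigma^2$ of both means. Since $\sigma\sqrt{2\pi}\le e^{\sigma^2}$, every letter has probability at least $e^{-18\sigma^2}$ under both laws.

By symmetry, $\bot$ has the same probability $\zeta\le e^{-3\sigma^2}$ under both laws. As $M(\alpha)\ge e^{-\sigma^2/8}$, we get $\zeta/M(\alpha)\le(\varepsilon/n)^4\le\gamma^2/8$. Within a cell the rounding error is at most $\gamma$ in absolute value, and Hoeffding's lemma gives $w_\alpha(\xi)\le e^{\xi^2/8}$. By (4.2), one quantized coordinate satisfies
$$\sum p^\alpha q^{1-\alpha}\le\big(e^{\gamma^2/8}+\gamma^2/8\big)M(\alpha)\le e^{\varepsilon/(4n)}M(\alpha).$$

Now replace the marginals by rational distributions whose entries are within a factor $e^{\varepsilon/(8n)}$ of the old entries. They remain at least $e^{-20\sigma^2}=\tau$. With the channels held fixed, every joint probability and every state probability changes by a factor at most $e^{\varepsilon/8}$. By Lemma 2.2(a), so do $F_f$ and $\widetilde F_f$. This gives (a). Composing the quantizer with the leaf channels gives (b). □

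The last rounding may be done differently in each coordinate, so the lower bounds do not rely on the coordinates being exactly identical.

## B PROOF OF THEOREM 4.6

Constants here may depend on $f$ and $a$. Apply Lemma A.1 with $\varepsilon=1$ and $\tau=n^{-40}$, so that $\sigma^2=2\log n$. Write $M=M(1/2)$.

The instance has $F_f\le CF_{\sqrt r}\le CM^n$, and $f(r)\ge f(1)\min(r,1)$. A schedule as in the theorem therefore yields a Gaussian schedule whose reported similarity $\widetilde S$ is at most $Cn^aM^n$. We work under $\mathbf E_{1/2}$, where $w_{1/2}(\xi)=\cosh(\xi/2)$.

**A subtree with small errors.** By repeatedly descending to the larger child, find a node $A$ with $n/3\le k_A\le2n/3$. Put $s^2=(n-k_A)\sigma^2$ and
$$h(y)=\mathbf E\,e^{-|y+G|/2},\qquad G\sim N(0,s^2).$$
The root state is obtained through a channel from $S_A$ and the raw coordinates outside $A$, and a channel cannot lower similarity. Using $\min(P,Q)=\sqrt{PQ}\,e^{-|\log(P/Q)|/2}$ and Lemma 4.2, we obtain
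$$\mathbf E\Big[h(Y_A)\prod_{u\preceq A}\cosh\frac{\xi_u}2\Big]=\mathbf E\Big[h(Y_A)\cosh\frac{U_A-Y_A}2\Big]\le\frac{\widetilde S}{M^n}\le Cn^a. \tag{B.1}$$

For $|y|\le5s$, the event $|y+G|\le1$ shows that $h(y)\ge c/s$. Since $\log h$ is $\frac12$-Lipschitz, $h(y)\ge(c/s)e^{-(|y|-5s)/2}$ for larger $|y|$. We exclude three events.

1. The event $|U_A|>4s$ has probability at most $1/8$, since $U_A$ is centered with variance at most $2s^2$.
2. If $|U_A|\le4s$ and $|Y_A|>5s$, the second integrand in (B.1) is at least $ce^{s/2}/s$. As $s\ge\sqrt{n/3}$, this event has probability $o(1)$.
3. The event that $|Y_A|\le5s$ and the product in (B.1) exceeds $C'sn^a$ has probability at most $1/16$ for large $C'$.

Now $\log\cosh(\xi/2)\ge\psi(\xi)/9$ for $\psi(x)=\min(1,x^2)$. Hence, for large $n$, there is an event $\mathcal G$ of probability at least $3/4$ on which
$$\sum_{u\preceq A}\psi(\xi_u)\le C\log n.$$

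**Counting large nodes.** For any path $\pi$ from $v\preceq A$, conditioning on $Z_\pi$ in (4.3) gives $\Pr[|D_\pi|<\delta]\le m_v\delta/\sigma$. Taking $\delta=\sigma/(4m_v)$ yields $\mathbf E[\mathbf 1_{\mathcal G}\psi(D_\pi)]\ge\psi(\delta)/2$. Lemma 4.3, applied to the subtree of $A$, gives
$$\sum_{v\preceq A}\min\Big(1,\frac{\log n}{m_v^2}\Big)\le C\log n.$$
For a small constant $c_1$ and large $n$, at most $n/10$ of these nodes have $m_v<c_1\sqrt n$. The subtree has at least $n/3-1$ internal nodes, and all but $n/10$ of them form at least $c_1^2n$ pairs. □

## C PROOF OF THEOREM 4.7

Put $d=\ell-1$ and number the letters $0,\dots,d$. Let $x_j=\log(p_j/q_j)$ and $a_j=(x_j-x_0)/(x_1-x_0)$, so that $a_0=0$ and $a_1=1$. Fix a small $\kappa>0$. Constants here may depend on $p,q,\varepsilon,\kappa$.

**Typical pairs.** Almost every pair has full support, has $x_1\ne x_0$, and satisfies the following for every $\kappa>0$:
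$$\Big|\sum_{j=1}^dz_ja_j\Big|\ge c\|z\|^{-(d-1)-\kappa}\quad(z\in\mathbb Z^d\setminus\{0\}), \tag{C.1}$$
$$\max_j\operatorname{dist}(ua_j,\mathbb Z)\ge cu^{-1/(d-1)-\kappa}\quad(u\in\mathbb Z_{\ge1},\ d\ge2). \tag{C.2}$$
These are standard (Cassels, 1957), and (C.1) is trivial for $d=1$. For $d\ge2$, on a bounded set of $(a_2,\dots,a_d)$, the inequalities with $c=1$ fail on sets of measure $O(\|z\|^{-d-\kappa})$ and $O(u^{-1-(d-1)\kappa})$. These bounds are summable, so Borel–Cantelli applies. Null sets pull back to null sets of pairs, because for fixed $q$ the map $p\mapsto(x_j-x_0)_{j\ge1}$ is a diffeomorphism onto $\mathbb R^d$.

Let $\mu(\alpha)=\mathbf E_\alpha X_1$. Its derivative is the variance of $X_1$ under $\mathbf E_\alpha$, which is bounded away from zero on $[0,1]$. Write $U_i,Y_i$ for the variables of Section 4.1 after $i$ coordinates.

### C.1 LOWER BOUND

Take an $\varepsilon$-generic sequential schedule of width $m$, so that $I(\alpha)\le2$. Divide the coordinates into blocks of length $k=\lceil n^{1/d-\kappa}\rceil$, and treat the steps of each block as one channel. Draw $\alpha$ uniformly from $[1/3,2/3]$. By (4.1), the expected squared block errors sum to at most $27$, and $\mathbf E(U_i-Y_i)^2\le27$.

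Consider a full block $(i,i+k]$ with $i\ge n/2$. We first show that every unit interval $J$ satisfies
$$\Pr[U_i+k\mu(\alpha)\in J]\le C/n. \tag{C.3}$$
Fix $\alpha$ and put $t=\operatorname{dist}((i+k)\mu(\alpha),J)$. On the event in (C.3), one of the two halves of $U_i$ deviates from its mean by at least $t/2$. Hoeffding's inequality bounds the probability of this by $Ce^{-ct^2/n}$. Given that half, the other half must lie in a specified unit interval, which has probability at most $C/\sqrt n$ by Berry–Esseen. Integrating $Cn^{-1/2}e^{-ct^2/n}$ over $\alpha$, and using $\mu'\ge c$, proves (C.3).

Let $N$ be the vector of letter counts in the block. The block has log-likelihood ratio $H=\sum_jN_jx_j$ and error $\xi=Y_i+H-Y_{i+k}$. With probability at least $3/4$,
$$|U_i-Y_i|\le20\qquad\text{and}\qquad\|N-\mathbf E_\alpha N\|\le20\sqrt k. \tag{C.4}$$
By (C.1), distinct count vectors in this ball give values of $H$ at least $2\delta$ apart, where $\delta=ck^{-(d-1+\kappa)/2}\le1$.

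Suppose that (C.4) holds, $|\xi|<\delta$ and $Y_{i+k}=y$. Then $|U_i+k\mu(\alpha)-y|\le C\sqrt k$, an event of probability at most $C\sqrt k/n$ by (C.3). Moreover, $N$ must be one particular vector, determined by $(\alpha,Y_i,y)$. Given $\alpha$ and the past, each count vector has probability at most $Ck^{-d/2}$ by Stirling's formula. Summing over $y$ gives
$$\Pr[|\xi|<\delta]\le\frac14+\frac{Cm}{nk^{(d-1)/2}}.$$

If the last term were at most $1/4$, each of $\Omega(n/k)$ blocks would have $\mathbf E\xi^2\ge\delta^2/2$. Their sum would be at least $cnk^{-d-\kappa}\ge cn^{\kappa^2}$, which exceeds $27$ for large $n$. Hence
$$m\ge cnk^{(d-1)/2}\ge n^{3/2-1/(2d)-O(\kappa)}.$$

### C.2 UPPER BOUND

Put $R=\lceil n^{1/(2d)+\kappa}\rceil$. Dirichlet's theorem gives integers $1\le u\le R^{d-1}$ and $t_j$ with $|ua_j-t_j|\le1/R$, where $t_0=0$ and $t_1=u$. For $d\ge2$, (C.2) forces $u\ge R^{d-1-o(1)}$. The residuals
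$$\rho_j=x_j-x_0-(x_1-x_0)t_j/u$$
therefore satisfy $|\rho_j|\le C/(uR)\le n^{-(1+\kappa)/2}$ for large $n$. For $d=1$ they vanish.

The schedule stores the sum of $t_j$ over the letters read so far. Its width is $O(nu)\le n^{3/2-1/(2d)+O(\kappa)}$. By Lemma 2.2(b), it remains to check the caps $f(r)=\min(r,e^t)$, uniformly in $t\in\mathbb R$.

Choose $\alpha\in[0,1]$ to minimize $|n\mu(\alpha)-t|$. Let $V$ be the sum of the $n$ residuals minus its mean under $\mathbf E_\alpha$. Then $U_n-V$ is a function of the final state. The tests $U_n-V>t$ and $U_n>t$ disagree only when $|U_n-t|\le|V|$. Thus
$$\widetilde F_f\le P[U_n-V\le t]+e^tQ[U_n-V>t]\le\sum_x\min\big(P(x),e^tQ(x)\big)\,e^{|V(x)|}.$$
Changing measure gives
$$\frac{\widetilde F_f}{F_f}\le\frac{\mathbf E_\alpha[g(U_n-t)e^{|V|}]}{\mathbf E_\alpha\, g(U_n-t)},\qquad g(z)=\min\big(e^{(1-\alpha)z},e^{-\alpha z}\big)\le1.$$

By Berry–Esseen, for a large constant $C_1$ the event $|U_n-n\mu(\alpha)|\le C_1$ has probability at least $c/\sqrt n$. On this event $g(U_n-t)\ge e^{-C_1}$. This is clear when $n\mu(\alpha)=t$. Otherwise either $\alpha=0$ and $t<n\mu(0)$, where $g(z)=\min(e^z,1)$, or the symmetric case with $\alpha=1$ holds. So the denominator is at least $c/\sqrt n$.

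By Hoeffding's lemma, $V$ is sub-Gaussian with variance proxy $n^{-\kappa}$. Cauchy–Schwarz then gives
$$\mathbf E_\alpha\big[e^{|V|}\,\mathbf 1[|V|>\varepsilon/3]\big]\le Ce^{-cn^\kappa}.$$
Consequently $\widetilde F_f/F_f\le e^{\varepsilon/3}+o(1)\le1+\varepsilon$ for large $n$, uniformly in $t$. Letting $\kappa\to0$ in the two bounds proves the theorem. □
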